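# How many samples are needed to find significant combinations of features given a categorical covariate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Significant pattern mining with a categorical covariate tests a very large number of conditional independence hypotheses, each at a very small level. The Cochran-Mantel-Haenszel test used for this purpose misses associations that cancel across strata. It has not been known how many samples are needed to find every strong conditional association.

For independent and identically distributed observations, we determine the worst-case sample complexity of discrete conditional independence testing up to absolute constants. The result covers every number $k$ of strata, all alphabet sizes, every level $\delta\le1/4$, and every total variation effect size $\varepsilon$ below an absolute constant. At constant level it shows that the upper bound of Canonne, Diakonikolas, Kane and Stewart is tight in all regimes. For a binary label and all combinations of at most $r\le p^{1/4}$ out of $p$ binary features, at family-wise error rate $\alpha\le1/4$, the necessary and sufficient sample size has order

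$$\min\left\{\frac{k^{7/8}L^{1/8}}{\varepsilon},\frac{k^{6/7}L^{1/7}}{\varepsilon^{8/7}}\right\}+\frac{\sqrt{kL}+L}{\varepsilon^2},\qquad L=\log\frac{p^r}{\alpha}.$$

## 1 Introduction

A search for combinations of genetic variants associated with a disease faces two statistical costs. The number of candidates forces each test to run at a tiny significance level. Confounders such as ancestry force the sample to be divided into strata, each of which may hold only a few individuals.

Papaxanthos, Llinares-López, Bodenham and Borgwardt [1] addressed both issues in their FACS algorithm. They posed the task of finding the feature combinations that depend on the label conditionally on a categorical covariate. They showed that a covariate with $k$ states adds only $O(k\log k)$ work per combination.

The corresponding statistical question remained open. Moreover, the test in [1] adds signed associations over strata. A combination that raises the risk in one population and lowers it in another can therefore go undetected at every sample size.

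*The aim of this article is to determine how many samples suffice, and how many are necessary, to find all combinations with a conditional association of a given strength.*

The two costs do not multiply. For binary variables in the sparse regime, the logarithm of the number of hypotheses enters the sample size only through its seventh root. We obtain this by solving the underlying testing problem for arbitrary finite alphabets, which also covers multi-class labels and joint genotypes.

Section 2 states the problem and reviews earlier work. Section 3 gives the main theorems and an optimal test. Section 4 describes the matching lower bounds. All proofs are in the Supplementary Material.

## 2 Problem statement and related work

### 2.1 Conditional association given a categorical covariate

We observe $n$ independent copies of $(Z,Y,C)$. The covariate $C$ takes values in $\{1,\dots,k\}$. The variables $Z$ and $Y$ take $\ell_1$ and $\ell_2$ values. By symmetry we assume $\ell_1\ge\ell_2\ge2$, and we write $\ell=\ell_1\ell_2$.

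Let $P_j$ be the law of $(Z,Y)$ given $C=j$, and let $Q_j$ be the product of its margins. We measure association by

$$\Delta=\sum_{j=1}^k\Pr(C=j)\,\varepsilon_j,\qquad \varepsilon_j=d_{\rm TV}(P_j,Q_j).$$

Thus $\Delta=0$ exactly when $Z\perp\!\!\!\perp Y\mid C$. For binary variables, $\Delta=2\,\mathbb E|\mathrm{Cov}(Z,Y\mid C)|$. Up to an absolute factor, $\Delta$ is the total variation distance to the set of conditionally independent distributions [5].

In itemset mining, each observation has $p$ binary features and a binary label. A subset $\mathcal S$ of features defines the combination $Z_{\mathcal S}$, the product of the features in $\mathcal S$. We write $\Delta_{\mathcal S}$ for its association with the label.

**Our goal:** *Find the smallest $n$ at which all combinations with $\Delta_{\mathcal S}\ge\varepsilon$ can be reported, while the probability of reporting any combination with $\Delta_{\mathcal S}=0$ is at most $\alpha$.*

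The latter probability is the family-wise error rate (FWER). Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The letters $c$ and $K$ denote positive absolute constants whose values may change between occurrences.

### 2.2 Tests of conditional independence

The Cochran-Mantel-Haenszel (CMH) test [2] targets a weighted average of within-stratum covariances. This average vanishes, for example, in two equally likely strata with uniform margins and opposite correlations.

Canonne, Diakonikolas, Kane and Stewart [5] constructed tests with power against all alternatives. At constant error probability, their upper bound is expression (1) below with $L=1$. They proved it tight for binary variables, and for $\ell_1=\ell_2=k$ at constant $\varepsilon$. Tightness for general alphabets was left open. The case $k=1$ is due to Diakonikolas and Kane [6].

Kim et al. [8] calibrated the tests of [5] by permutation. Seyfried, Sen and Tomamichel [9] studied separation in conditional mutual information and obtained lower bounds that match in some regimes.

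### 2.3 The multiple testing problem

Testing $M$ combinations at level $\delta=\alpha/M$ controls the FWER. Tarone's criterion [3], introduced to pattern mining in [4], can reduce this correction substantially on a given dataset. In either case the dependence on $L=\log(1/\delta)$ matters.

Repeating the test of [5] and taking a majority vote multiplies its sample size by order $L$. Diakonikolas et al. [7] found the optimal dependence on $L$ without a covariate, that is, for $k=1$. To our knowledge it was not known for general $k$, even for binary variables.

**Our contribution:** *We give matching upper and lower bounds in all of $k,\ell_1,\ell_2,\varepsilon$ and $\delta$, for $\delta\le1/4$ and sufficiently small $\varepsilon$. For combinations of at most $p^{1/4}$ features, we show that no multiple testing correction improves on the resulting worst-case order.*

## 3 Our contribution: an optimal test at every small level

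### 3.1 Overview and main results

Define

$$N(k,\varepsilon,L)=N_1+N_2+N_3+N_4+N_5,\tag{1}$$

where

$$N_1=\min\left\{\frac{k^{7/8}\ell^{1/4}L^{1/8}}{\varepsilon},\frac{k^{6/7}\ell^{2/7}L^{1/7}}{\varepsilon^{8/7}}\right\},\qquad N_2=\frac{k^{3/4}\ell^{1/2}L^{1/4}}{\varepsilon},$$

$$N_3=\frac{k^{2/3}\ell_1^{2/3}\ell_2^{1/3}L^{1/3}}{\varepsilon^{4/3}},\qquad N_4=\frac{\sqrt{k\ell L}}{\varepsilon^2},\qquad N_5=\frac{L}{\varepsilon^2}.$$

**Theorem 1** *There are absolute constants $K,\varepsilon_0>0$ such that the following holds for all $k\ge1$, $\ell_1\ge\ell_2\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/4$, with $L=\log(1/\delta)$.*

*(a) For every $n$, Algorithm 1 rejects with probability at most $\delta$ if $\Delta=0$. If $\Delta\ge\varepsilon$ and $n\ge KN(k,\varepsilon,L)$, it rejects with probability at least $1-\delta$. It takes $O(n\log n)$ time and does not use $\varepsilon$.*

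*(b) Let $\varepsilon\le\varepsilon_0$. Any level-$\delta$ test with power at least $3/4$ against all distributions with $\Delta\ge\varepsilon$ needs $n\ge N(k,\varepsilon,L)/K$.*

For binary variables, (1) reduces to

$$N(k,\varepsilon,L)\asymp\min\left\{\frac{k^{7/8}L^{1/8}}{\varepsilon},\frac{k^{6/7}L^{1/7}}{\varepsilon^{8/7}}\right\}+\frac{\sqrt{kL}+L}{\varepsilon^2}.\tag{2}$$

**Theorem 2** *Consider $p$ binary features, a binary label and $0<\alpha\le1/4$.*

*(a) For any prespecified family of $M$ combinations, running Algorithm 1 on each at level $\alpha/M$ controls the FWER at level $\alpha$. If $n\ge KN(k,\varepsilon,\log(M/\alpha))$, then with probability at least $1-\alpha$ the output contains every member with $\Delta_{\mathcal S}\ge\varepsilon$ and none with $\Delta_{\mathcal S}=0$.*

*(b) Let the family consist of all combinations of at most $r$ features, where $1\le r\le p^{1/4}$, and let $\varepsilon\le\varepsilon_0$. Suppose that a procedure gives a nonempty output*

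- *with probability at most $\alpha$ whenever $Y$ is independent of the whole feature vector given $C$, and*
- *with probability at least $3/4$ whenever some member has $\Delta_{\mathcal S}\ge\varepsilon$.*

*Then $n\ge N(k,\varepsilon,\log(p^r/\alpha))/K$.*

The family in (b) has $M\le p^r$, so the two parts match, with constants independent of $r$. In the worst case, finding all strong combinations costs no more, up to a constant, than detecting that one exists.

Part (a) also applies to all $2^p-1$ combinations. For fixed $\varepsilon$ and $\alpha$, it needs $O(k^{6/7}p^{1/7}+p)$ observations. When $k\gg p$, this is less than one observation per stratum.

### 3.2 High-level description of the test

The test turns observations into signed items whose signs are fair coins under the null. It then checks whether items with equal values tend to have equal signs.

It builds on the reduction of independence testing to a comparison of two distributions [10], on count-normalized collision statistics [11], and on the splitting of frequent values [6, 5, 7]. We split values by rank, so every group has a deterministic size bound. This permits an exponential tail bound on the number of collisions.

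---

**Algorithm 1** Conditional independence test at level $\delta$

1. Draw $n'\sim\mathrm{Poisson}(n/2)$ and keep the first $\min(n,n')$ observations.
2. Run Algorithm 2 with $b=4$. Each stratum with at least four observations supplies one batch, consisting of its first four.
3. Run Algorithm 2 with $b=4\lceil n/k\rceil$. Cut each stratum into batches of size $b$ and one remainder. Use the remainder as a batch if it has at least four observations.
4. Reject if either run rejects.

---

**Algorithm 2** Collision test

**Input:** $\kappa$ disjoint batches, each inside one stratum, with sizes between $4$ and $b$.

1. Set $B_i=\max\{2,\lceil b/\ell_i\rceil\}$ for $i=1,2$, and $m_0=22(\kappa\min\{B_1B_2,\ell\}+L)$.
2. For each batch, of size $s$ say, set $B_0=\lfloor s/2\rfloor$ and draw $I\sim\mathrm{Poisson}(B_0/A)$. Drop the batch if $I>B_0$. Otherwise pair up its first $2I$ observations.
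3. For each pair $(z,y),(\tilde z,\tilde y)$, draw a fair sign. Create an *item* with that sign and with value $(z,y)$ if the sign is $+1$, or $(z,\tilde y)$ if it is $-1$. Give the item a row key and a column key, independent and uniform on $[0,1]$.
4. Within each batch and each value of $z$, sort the items by row key. Cut them into consecutive *row groups* of size $2B_1$, the last possibly smaller. There are two offsets: the first cut comes after $B_1$ items or after $2B_1$ items. Define *column groups* likewise, using $y$, the column keys and $B_2$.
5. For each of the four pairs of offsets, call the intersection of a row group and a column group a *cell*. Let $m$ be the number of cells with $d\ge2$ items. In each such cell put $h=\lfloor d/2\rfloor$, and let $H,H'$ be the sums of the first $h$ and the next $h$ signs in row-key order. Put $T=\sum_{\rm cells}HH'/h$.
6. Reject if, for some pair of offsets, $m>m_0$ or $T\ge4\sqrt{m_0L}$.

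---

Here $A$ is a large absolute constant, fixed in the proof of Lemma 3. The level guarantee holds for any choice of $A$.

### 3.3 Controlling the level

In Lemmas 1–3 we condition on the batch sizes and their strata. The first lemma justifies rejecting when there are too many collisions.

**Lemma 1** *If $\Delta=0$, then for each pair of offsets $\Pr(m>m_0)\le\delta^{15}$.*

An item from stratum $j$ has its value distributed as $(P_j+Q_j)/2$. Given all item values and keys, the signs are independent, and a sign at $(z,y)$ has mean

$$\theta=\frac{P_j(z,y)-Q_j(z,y)}{P_j(z,y)+Q_j(z,y)}.$$

This quantity is constant on each cell. The conditional mean of $T$ is therefore $\mu=\sum_{\rm cells}h\theta^2$, in which no cancellation is possible.

**Lemma 2** *Condition on the item values and keys, and fix offsets for which $m\le m_0$. If $\mu=0$, then $\Pr(T\ge4\sqrt{m_0L})\le\delta^4$. If $\mu\ge16\sqrt{m_0L}$, then $\Pr(T<4\sqrt{m_0L})\le2\delta^4$.*

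### 3.4 Retaining the signal

Because a large $m$ causes rejection, we need no bound on $m$ under the alternative. It suffices to show that enough signal survives the grouping. Let

$$\mu_0=\sum_{\rm batches}\frac{s^2\varepsilon_j^2}{\ell+s},$$

where $s$ is the size of the batch and $j$ is its stratum.

**Lemma 3** *With probability at least $1-4e^{-c\mu_0}$, some pair of offsets has $\mu\ge c\mu_0$.*

## 4 Matching lower bounds

We use Poisson samples. For a finite measure $\Lambda$ on the values of $(Z,Y,C)$, write $|\Lambda|$ for its total mass. Let $\Delta(\Lambda)$ be $|\Lambda|$ times the value of $\Delta$ for $\Lambda/|\Lambda|$.

**Definition 1** *For real $n>0$, an $(n,k,\varepsilon)$-instance consists of a random measure $\Lambda_1$ and a prior on the laws of $Z$ in the $k$ strata, such that*

$$|\Lambda_1|\ge n,\qquad \mathbb E|\Lambda_1|\le3n,\qquad \Pr(\Delta(\Lambda_1)\ge\varepsilon n)\ge0.99.$$

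*The null measure $\Lambda_0$ keeps the $(Y,C)$-margin of $\Lambda_1$. It makes $Z$ conditionally independent of $Y$, with laws drawn from the prior independently of that margin. Let $\mathbb P_i$ be the law of a Poisson sample with random intensity $\Lambda_i$. The* cost *of the instance is $\log\mathbb E_0[(d\mathbb P_1/d\mathbb P_0)^2]$.*

An instance of small cost is hard to distinguish from its null.

### 4.1 Strata with many observations

**Lemma 4** *If $n\ge k$ and $\varepsilon\le1/8$, there is an $(n,k,\varepsilon)$-instance of cost*

$$\lesssim\frac{n^2\varepsilon^4}{k\ell}\min\left\{1,\frac{n}{k\ell_1}\right\}\min\left\{1,\frac{n}{k\ell_2}\right\}.$$

The construction starts from Paninski's random signs [12]. As in [10, 6, 5], collisions among frequent values hide the informative collisions. We draw the frequent values from Dirichlet priors, which lets us bound the hiding effect separately for $Z$ and for $Y$. This single construction gives $N_2$, $N_3$ and $N_4$.

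### 4.2 Strata with few observations

For binary variables, [5] matches the first three moments of the null and the alternative, and hides the fourth among larger strata. For general alphabets, the remaining discrepancy must also shrink like $1/\ell$.

**Lemma 5** *There is an absolute $\eta>0$ such that, for all alphabet sizes, there are priors $\Pi_0,\Pi_1$ on laws of $(Z,Y)$ with these properties.*

1. *Under $\Pi_0$ the law is a product, and its two factors are drawn independently.*
2. *The $Y$-margin has the same distribution under both priors.*
3. *With $\Pi_1$-probability at least $\eta$, the law is at total variation distance $1/2$ from the product of its margins.*
4. *The mixtures $G^i_m=\int P^{\otimes m}\,d\Pi_i(P)$ agree for $m\le3$. For every $m$, they satisfy $|G^1_m-G^0_m|\lesssim8^mG^0_m/\ell$ pointwise.*

**Lemma 6** *There is an absolute $k_0$ such that, if $k\ge k_0$, $\varepsilon\le\eta/8$ and $\varepsilon n\le\eta k/8$, there is an $(n,k,\varepsilon)$-instance of cost*

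$$\lesssim\frac{(\varepsilon n)^8}{k^6\ell^2\min(n,k)}.$$

Together with a two-point example, the two constructions cover every regime.

**Proposition 1** *There is an absolute $\varepsilon_1>0$ with the following property. If $\varepsilon\le\varepsilon_1$, $L\ge1$, and every $(n,k,\varepsilon)$-instance has cost at least $L/4$, then $n\gtrsim N(k,\varepsilon,L)$.*

## 5 Conclusions

For small $\varepsilon$ and $\delta\le1/4$, expression (1) is the sample complexity of discrete conditional independence testing. For combinations of at most $p^{1/4}$ binary features, expression (2) gives the joint statistical cost of the covariate and the combinatorial search.

These are worst-case results. Our test is randomized, its constants are not optimized, and we have not evaluated it on data. Theorem 2(a) tests every candidate. Combining the optimal rate with pruning as effective as that of FACS remains open, as does a matching lower bound for the family of all $2^p-1$ combinations.

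---

# Supplementary Material

## 1 Proofs for the test

**Proof of Lemma 1.** A batch has at most $2\ell_1+b/(4B_1)\le3\ell_1$ row groups and likewise at most $3\ell_2$ column groups. Hence $m\le9\kappa\ell$, which settles the case $\ell\le B_1B_2$.

For the other case, consider a retained batch with $I$ items, and let $m'$ be its contribution to $m$. Under the null, its partition into column groups is exchangeable and independent of its partition into row groups.

At most $IB_1$ unordered pairs of items share a row group. For $2t\le I$, the probability that each of $t$ given disjoint pairs shares a column group is at most

$$\frac{(2B_2I)^t}{I(I-1)\cdots(I-2t+1)}\le\frac{(2B_2I)^t}{(I/e)^{2t}}.$$

Choosing one pair from each of $t$ cells gives $t$ disjoint pairs, so $\mathbb E\binom{m'}t\le(2e^2B_1B_2)^t/t!$. Summing over $t$ gives $\mathbb E2^{m'}\le e^{15B_1B_2}$.

The batches are independent and $22\log2>15$. Markov's inequality yields

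$$\Pr(m>m_0)\le e^{15\kappa B_1B_2}2^{-m_0}\le e^{-15L}.\qquad\square$$

**Proof of Lemma 2.** In each cell write $H=h\theta+\sqrt h\,\xi$ and $H'=h\theta+\sqrt h\,\zeta$. All the variables $\xi,\zeta$ are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1$. We have

$$T=\mu+\sum\sqrt h\,\theta(\xi+\zeta)+\sum\xi\zeta.$$

For $t^2\le1/2$,

$$\mathbb Ee^{t\xi\zeta}\le\mathbb Ee^{t^2\xi^2/2}\le(1-t^2)^{-1/2}\le e^{t^2}.$$

Take $t=\pm2\sqrt{L/m_0}$, which is allowed because $m_0\ge22L$. Each tail of $\sum\xi\zeta$ at $4\sqrt{m_0L}$ then has probability at most $e^{4L-8L}=\delta^4$. This proves the first claim.

The linear sum has variance proxy $2\mu$. If $\mu\ge16\sqrt{m_0L}$, it falls below $-\mu/2$ with probability at most $e^{-\mu/16}\le\delta^4$. Outside the two lower-tail events, $T\ge\mu/2-4\sqrt{m_0L}\ge4\sqrt{m_0L}$. $\square$

We will twice use the following bound. For $X\sim\mathrm{Poisson}(\lambda)$, $x\in[0,1]$ and $q\in\{2,4\}$,

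$$\log\mathbb E\exp(-xX\mathbf 1\{X\ge q\})\le-2c_0\,x\min(\lambda,\lambda^q),\tag{3}$$

where $c_0>0$ is absolute. For $\lambda\le6$, the expectation is at most $1-(1-e^{-x})\Pr(X=q)$, which gives (3). For $\lambda>6$, use $X\mathbf 1\{X\ge q\}\ge X-3$. The logarithm is then at most $3x-\lambda(1-e^{-x})\le-\lambda x/10$.

**Proof of Lemma 3.** For the analysis, generate all $I$ items even in dropped batches, using extra independent observations. The item values and keys in each batch then form a Poisson process.

*Step 1: a deterministic partition.* In a batch from stratum $j$, divide the row keys of each value $z$ into $\lceil B_0P_j(Z=z)/B_1\rceil$ equal intervals, called *row strips*. The law $(P_j+Q_j)/2$ has the same margins as $P_j$, so each strip has expected count at most $B_1/A$. There are at most $\ell_1+B_0/B_1\le2\ell_1$ row strips.

Define column strips likewise, and call the intersections *tiles*. A batch has at most $4\ell$ tiles. The tile counts $X_t\sim\mathrm{Poisson}(\lambda_t)$ are independent, and $\theta$ has a constant value $\theta_t$ on tile $t$. Put

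$$W_t=\theta_t^2X_t\mathbf 1\{X_t\ge2\},\qquad w=\sum_t\mathbb EW_t=\sum_t\theta_t^2\lambda_t(1-e^{-\lambda_t}).$$

Within a batch, $\sum\lambda_t=B_0/A$ and $\sum\lambda_t|\theta_t|=B_0\varepsilon_j/A$. Using $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ and Cauchy-Schwarz in each batch,

$$w\ge\sum_{\rm batches}\frac{(B_0\varepsilon_j/A)^2}{4\ell+B_0/A}.$$

Hence $w\gtrsim\mu_0$ once $A$ is fixed. By (3) and Markov's inequality, $\sum W_t\ge c_0w$ except with probability $e^{-c_0w}$.

*Step 2: overloaded blocks.* A *block* is a batch, a row strip or a column strip, with *capacity* $B=B_0$, $B_1$ or $B_2$ respectively. Its count $X$ is Poisson with mean at most $B/A$, and $B\ge2$. Its *loss* is $V=\mathbf 1\{X>B\}\sum W_t$, where the sum runs over its tiles.

Since $0\le V\le X$, we have $e^V-1\le f(X)\sum W_t$, where $f(x)=e^x\mathbf 1\{x>B\}$ is nondecreasing. A Poisson variable conditioned to be positive is stochastically dominated by one plus an unconditioned copy. Together with Poisson size-biasing, this gives

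$$\mathbb E[W_tf(X)]=\theta_t^2\lambda_t\,\mathbb E[\mathbf 1\{X_t\ge1\}f(X+1)]\le\mathbb EW_t\cdot\mathbb Ef(X+2).$$

Every integer $d\ge B-1$ satisfies $d\ge\max(1,B/2)$. Therefore

$$\mathbb Ef(X+2)\le e^2\sum_{d\ge B-1}\frac{(eB/A)^d}{d!}\le e^2\sum_{d\ge1}\left(\frac{2e^2}{A}\right)^d.$$

Fix $A$ so that this is at most $c_0/12$.

Blocks of the same type are independent, so their total loss satisfies $\mathbb Ee^{\sum V}\le e^{c_0w/12}$. It exceeds $c_0w/6$ with probability at most $e^{-c_0w/12}$. There are three types. With probability at least $1-4e^{-c_0w/12}$, the tiles whose three blocks are all within capacity thus have $\sum W_t\ge c_0w/2$.

*Step 3: from tiles to cells.* Such a tile belongs to a retained batch. Its row strip consists of at most $B_1$ items, consecutive in row-key order. At most one of the two offsets places a cut among them. The same holds for its column strip.

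Each such tile therefore lies within a single cell for some pair of offsets. One pair of offsets captures tiles with $\sum W_t\ge c_0w/8$. Since $\lfloor d/2\rfloor\ge d/3$ for $d\ge2$, this pair has $\mu\ge c_0w/24$. $\square$

**Proof of Theorem 1(a).** Sorting dominates the running time. By Lemmas 1 and 2, the level is at most $2\cdot4(\delta^{15}+\delta^4)\le\delta$.

For the power, write $x\gg y$ if $x/y$ can be made larger than any absolute constant by increasing $K$ in the assumption $n\ge KN$. By Lemmas 2 and 3, and since $m_0\ge L$, a run with $\mu_0\gg\sqrt{m_0L}$ rejects with probability at least $1-\delta/2$.

We have $\Pr(n'>n)\le e^{-n/6}\le\delta/4$. At this cost we may work with the untruncated Poisson sample and assume that its size is at most $n$. Its stratum sizes are independent, with $n_j\sim\mathrm{Poisson}(\nu_j)$ and $\sum\nu_j\varepsilon_j\ge n\varepsilon/2$. One of two cases holds.

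*Case 1: $\sum_{\nu_j<1}\nu_j\varepsilon_j\ge n\varepsilon/4$.* Let $X=\sum_j\varepsilon_j^2\mathbf 1\{n_j\ge4\}$. By Hölder's inequality,

$$\mathbb EX\gtrsim\sum_{\nu_j<1}(\nu_j\varepsilon_j)^4\gtrsim\frac{(n\varepsilon)^4}{k^3}.$$

We claim that

$$\frac{(n\varepsilon)^4}{k^3\ell}\gg\sqrt{\min(n,k)L}+L.\tag{4}$$

The two branches of $N_1$ make the left side $\gg\sqrt{kL}$ and $\gg\sqrt{nL}$ respectively. Either handles the square root. If $k\ge L$, the square root is at least $L$, because $n\ge L$. If $k<L$, then $n\gg N_4$ makes the left side $\gg\ell L^2/k\ge L$. This proves (4).

By the Chernoff bound, $X\ge\mathbb EX/2$ except with probability $\delta/4$. The first run has $\mu_0\gtrsim X/\ell$ and $m_0\lesssim\min(n,k)+L$. So (4) gives $\mu_0\gg\sqrt{m_0L}$.

*Case 2: $\sum_{\nu_j\ge1}\nu_j\varepsilon_j\ge n\varepsilon/4$.* By (3),

$$\sum_j\varepsilon_jn_j\mathbf 1\{n_j\ge4\}\gtrsim n\varepsilon$$

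except with probability $e^{-cn\varepsilon}\le\delta/4$. The second run has at most $2k$ batches and uses at least half of every stratum with $n_j\ge4$. Cauchy-Schwarz and the bound $B_i\lesssim1+n/(k\ell_i)$ give

$$\mu_0\gtrsim\frac{n^2\varepsilon^2}{k\ell+n},\qquad m_0\lesssim L+\min\left\{k\ell,\ k+\frac n{\ell_2}+\frac{n^2}{k\ell}\right\}.$$

If $n\ge k\ell$, it suffices that $n\varepsilon^2\gg\sqrt{k\ell L}+L$, which is $n\gg N_4+N_5$. If $n<k\ell$, it suffices that

$$\frac{n^2\varepsilon^2}{k\ell}\gg\sqrt{kL}+\sqrt{\frac{nL}{\ell_2}}+n\sqrt{\frac L{k\ell}}+L.$$

The first term is handled by $n\gg N_2$, the second by $n\gg N_3$, and the last two by $n\gg N_4$.

In both cases the total failure probability is at most $\delta$. $\square$

## 2 Proofs for the hard instances

Put $g_i=\lfloor\ell_i/2\rfloor$ and $g=g_1g_2\ge\ell/9$. We use only $2g_i$ values of each alphabet. Write $Z=(Z',Z'')$ and $Y=(Y',Y'')$, with *coarse parts* $Z'\in\{1,\dots,g_1\}$, $Y'\in\{1,\dots,g_2\}$ and *bits* $Z'',Y''\in\{\pm1\}$. Let $\chi=Z''Y''$.

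**Proof of Lemma 4.** Give each stratum intensity $t=n/k\ge1$. Independently in each stratum, draw

- probability vectors $D_i\sim\mathrm{Dirichlet}(t/g_i,\dots,t/g_i)$ for $i=1,2$, and
- a fair sign $\sigma(z',y')$ for every pair of coarse values.

In each observation, $Z'$ is with probability $1/2$ *diffuse*, meaning that it is drawn uniformly. Otherwise it is drawn from $D_1$. Independently, $Y'$ is generated in the same way from $D_2$. If both are diffuse, the bits have law $(1+8\varepsilon\sigma(Z',Y')\chi)/4$. Otherwise they are independent and uniform.

The perturbation does not change the margins, so $\varepsilon_j=\varepsilon$ in every stratum. The null makes the bits independent and uniform in all cases. This is an instance in the sense of Definition 1.

*The second moment.* Consider a stratum with $m$ observations. Its coarse data have the same law under both hypotheses. Call $S\subseteq\{1,\dots,m\}$ *even* if every pair of coarse values occurs an even number of times in $S$.

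Let $\omega_1(S)$ be the conditional probability, given $Z'_1,\dots,Z'_m$, that $Z'_i$ is diffuse for all $i\in S$. Define $\omega_2(S)$ likewise for $Y'$. Averaging over $\sigma$ shows that the likelihood ratio is

$$R=\sum_{S\ \rm even}(8\varepsilon)^{|S|}\omega_1(S)\omega_2(S)\prod_{i\in S}\chi_i.$$

Under the null the $\chi_i$ are fair signs, independent of each other and of the coarse data. Hence

$$\mathbb E_0[R^2\mid m]=\mathbb E\sum_{S\ \rm even}(8\varepsilon)^{2|S|}\omega_1(S)^2\omega_2(S)^2.\tag{5}$$

*The hiding effect.* We claim that every even $S$ of size $2v$ satisfies

$$\omega_i(S)\le\rho_i^v,\qquad\rho_i=\min\left\{1,\frac{(t+m)^2}{tg_i}\right\}.\tag{6}$$

We use the Chinese restaurant representation [13]. To generate $h$ draws from the random vector $D_1$, first partition them into *tables*. A given partition with table sizes $h_1,\dots,h_q$ has probability

$$\frac{t^q\prod_a(h_a-1)!}{t(t+1)\cdots(t+h-1)}.$$

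Then give each table an independent uniform value.

A *latent state* consists of the set of non-diffuse observations and its partition into tables. Fix a matching of $S$ into $v$ pairs with equal coarse values. Take any state compatible with the data in which all of $S$ is diffuse, and turn each pair into a new table.

This map is injective. If the original state has $h$ non-diffuse observations, the map multiplies the joint probability of state and data by

$$\frac{(tg_1)^v}{(t+h)\cdots(t+h+2v-1)}\ge\left(\frac{tg_1}{(t+m)^2}\right)^v.$$

The image states have total conditional probability at most one. This proves (6) for $i=1$, and the case $i=2$ is identical.

*Summation.* Apply (6) to one copy of each factor in (5). For fixed $S$ of size $2v$, the remaining expectation is $\mathbb E[\mathbf 1\{S\text{ even}\}\omega_1(S)\omega_2(S)]$. This is the probability that $S$ is even and diffuse in both coordinates. A union bound over matchings bounds it by $(2v-1)!!\,g^{-v}$.

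Since $\binom m{2v}(2v-1)!!\le(m^2/2)^v/v!$, we obtain

$$\mathbb E_0[R^2\mid m]\le\exp\left(\frac{(8\varepsilon)^4m^2\rho_1\rho_2}{2g}\right)\le e^{x(1+m/t)^6},$$

where

$$x=K\frac{t^2\varepsilon^4}{\ell}\min\left\{1,\frac t{\ell_1}\right\}\min\left\{1,\frac t{\ell_2}\right\}.$$

Expression (5) is also at most $2^m$. Combining the two bounds shows that it is at most $1+x(1+m)^62^m$. For $m>8t$, the Poisson probability of $m$ is at most $(e/8)^m$. Splitting at $8t$ gives

$$\mathbb E_0R^2\le e^{9^6x}+x\sum_m(1+m)^6(e/4)^m\le e^{Kx}.$$

The strata are independent, so the cost is $\lesssim kx$. $\square$

**Proof of Lemma 5.** For $i=1,2$, let $U_i$ be the uniform law on the $2g_i$ values of side $i$. Draw a uniform coarse value on each side. Let $E_i$ be uniform on the two points with that coarse value. Let $F_i$ be the signed measure giving these points masses $\pm1/2$ according to their bit. Put

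$$V_{i,w}=(1-w)U_i+wE_i,\quad U=U_1\otimes U_2,\quad V_{ww'}=V_{1,w}\otimes V_{2,w'},\quad\Phi=F_1\otimes F_2.$$

For $w,w'\in\{1/2,1\}$ and $a\in\mathbb R^3$, define

$$P_{ww'}(a)=V_{ww'}+a_1F_1\otimes V_{2,w'}+a_2V_{1,w}\otimes F_2+a_3\Phi.$$

This measure is a product if $a_3=a_1a_2$.

*Three laws for $a$.* Let $\gamma=1/8$ and $v=\gamma^4/8$.

- Law $0$: $a_1,a_2$ are independent, each equal to $0$ with probability $1/2$ and to each of $\pm\gamma$ with probability $1/4$. Set $a_3=a_1a_2$.
- Law $-$: with probability $1/2$, $a=0$. Otherwise $a=(\gamma\xi,\gamma\zeta,\gamma^2\xi\zeta/2)$ for independent fair signs $\xi,\zeta$.
- Law $+$: draw from law $0$ and add $\pm\sqrt v$ to $a_3$, with an independent fair sign.

By sign symmetry, the only nonzero moments of degree one to three are

$$\mathbb Ea_1^2=\mathbb Ea_2^2=\gamma^2/2,\qquad\mathbb Ea_1a_2a_3=\gamma^4/4,\qquad\mathbb Ea_3^2.$$

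The last equals $\gamma^4/4$ under law $0$ and $\gamma^4/4\pm v$ under law $\pm$. The distribution of $a_2$ is the same under all three laws.

Since $|F_i|\le2V_{i,w}$ and $2|a_1|+2|a_2|+4|a_3|<1$, each $P_{ww'}(a)$ is a probability measure bounded by $2V_{ww'}$. Let $\Pi^0_{ww'}$ and $\Pi^\pm_{ww'}$ be its distributions under the three laws, including the randomness of the coarse values.

*The priors.* Under $\Pi_0$, each side independently draws $w$ uniformly from $\{0,1/2,1\}$. Its factor is $U_i$ if $w=0$. Otherwise it is $V_{i,w}+a_iF_i$, with $a_i$ as in law $0$. This gives property 1. Writing $[U]$ for the point mass at $U$, we have

$$\Pi_0\ge\tfrac19\Big([U]+\sum_{w,w'}\Pi^0_{ww'}\Big).\tag{7}$$

Let $\Pi_*$ be the distribution of $P_*=(1+\sigma(Z',Y')\chi)\,U$, with independent fair signs $\sigma(z',y')$. This law has margins $U_1,U_2$ and is at distance $1/2$ from $U$.

Put $b_{1/2}=2$, $b_1=-1$ and $\eta=v/36$, and define

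$$\Pi_1=\Pi_0+\eta(\Pi_*-[U])+\frac{\eta}{vg}\sum_{w,w'}|b_wb_{w'}|\Big(\Pi_{ww'}^{-\operatorname{sgn}(b_wb_{w'})}-\Pi^0_{ww'}\Big).\tag{8}$$

By (7), $\Pi_1$ is a probability measure and $\Pi_1\ge\eta\Pi_*$. This gives property 3. In each difference in (8), both terms induce the same distribution of the $Y$-margin. This gives property 2.

*Matching three moments.* For a measure $V$, let $S_m(V)$ be the sum, over pairs of positions, of the $m$-fold tensor with $\Phi$ in those two positions and $V$ elsewhere. For $m\le3$, it is affine in $V$.

Let $\mathbb E$ average over the chosen coarse values. For $m\le3$, expanding the tensor powers gives

$$\int P^{\otimes m}d(\Pi_*-[U])=\frac1g\,\mathbb ES_m(U),\qquad\int P^{\otimes m}d(\Pi^\pm_{ww'}-\Pi^0_{ww'})=\pm v\,\mathbb ES_m(V_{ww'}).$$

Now $U=\sum b_wb_{w'}V_{ww'}$ and $\sum b_wb_{w'}=1$. The contributions in (8) therefore cancel, and $G^1_m=G^0_m$.

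*The pointwise bound.* By (7), and since $a=0$ has probability $1/4$ under law $0$, we have $\mathbb EV_{ww'}^{\otimes m}\le36G^0_m$. Because $P_{ww'}(a)\le2V_{ww'}$, the last sum in (8) contributes $\lesssim2^mG^0_m/g$.

The term $\int P^{\otimes m}d(\Pi_*-[U])$ is at most $2^mU^{\otimes m}$ in absolute value. It vanishes at a sample unless two observations share both coarse values. At such a sample, the chosen coarse values equal the shared ones with probability $1/g$. Hence

$$\mathbb EV_{1/2,1/2}^{\otimes m}\ge g^{-1}\,4^{-m}g^2\,U^{\otimes m}.$$

This term is therefore $\lesssim8^mG^0_m/g$, which completes property 4. $\square$

**Proof of Lemma 6.** Put $\beta=\min(n,k)/(2k)$ and $\tau=8\varepsilon n/(\eta k)\le1$. Give stratum $k$ intensity $n$. Independently, each other stratum is *large*, with intensity $1$, with probability $\beta$. Otherwise it is *small*, with intensity $\tau$.

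Under the alternative, small strata draw their laws independently from $\Pi_1$, and the others from $\Pi_0$. Under the null, all strata use $\Pi_0$. Properties 1 and 2 give the form required in Definition 1.

The total mass is at least $n$, and its mean is at most $n+k\beta+k\tau\le3n$. For $k\ge k_0$, with probability at least $0.99$ there are at least $\eta k/4$ small strata with $\varepsilon_j=1/2$. Then $\Delta(\Lambda_1)\ge\eta k\tau/8=\varepsilon n$.

Consider a stratum $j<k$. Let $\pi_m$ be the probability that it has $m$ observations, and let $\psi_m$ be the conditional probability that it is then small. We have

$$\pi_m\psi_m\le\tau^m/m!,\qquad\psi_m\le e\tau^m/\beta.$$

Given $m$, its likelihood ratio is $R=1+\psi_m(G^1_m/G^0_m-1)$. By property 4,

$$\mathbb E_0R^2-1\lesssim\sum_{m\ge4}\pi_m\psi_m^2\frac{64^m}{\ell^2}\lesssim\frac1{\beta\ell^2}\sum_{m\ge4}\frac{(64\tau^2)^m}{m!}\lesssim\frac{\tau^8}{\beta\ell^2}.$$

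The strata are independent, so the cost is $\lesssim k\tau^8/(\beta\ell^2)$, as claimed. $\square$

**Proof of Proposition 1.** The *two-point instance* puts intensity $n$ on one stratum, with constant coarse parts and bits of law $(1+2\varepsilon\chi)/4$. Its null has independent uniform bits, and its cost is $4n\varepsilon^2$. Hence $n\ge N_5/16$. Choose $\varepsilon_1\le\eta/8$ small enough that this forces $n\ge k_0$.

If $n<k$, Lemma 6 applies and gives $n^7\gtrsim k^6\ell^2L/\varepsilon^8$. Thus $n\gtrsim N_1$. Using $n<k$ again, we get

$$n^q\gtrsim k^{q-1}\ell^2L/\varepsilon^8\qquad(q=4,3,2).$$

These three inequalities imply $n\gtrsim N_2,N_3,N_4$ respectively.

If $n\ge k$, Lemma 4 gives

$$L\lesssim\frac{n^2\varepsilon^4}{k\ell}\min\left\{\frac{n^2}{k^2\ell},\ \frac n{k\ell_1},\ 1\right\}.$$

The three entries give $n\gtrsim N_2,N_3,N_4$.

It remains to treat $N_1$ when $n\ge k$. If Lemma 6 applies, it gives $n^8\gtrsim k^7\ell^2L/\varepsilon^8$, so $n\gtrsim N_1$. Otherwise $k<k_0$ or $\varepsilon n>\eta k/8$. In either case $n\gtrsim k/\varepsilon$, and so

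$$N_1\le\sqrt{N_2\,k/\varepsilon}\lesssim n.\qquad\square$$

## 3 Proofs of Theorem 1(b) and Theorem 2

**Proof of Theorem 1(b).** Put $\varepsilon_0=\varepsilon_1/300$, and take any $(10n,k,300\varepsilon)$-instance, of cost $D$. Order its Poisson sample at random. Apply the test to the first $n$ observations, and accept if there are fewer than $n$. Given the intensity and a sample size of at least $n$, these observations are independent draws from the normalized intensity.

Under $\mathbb P_0$ the rejection probability is at most $\delta$. Under $\mathbb P_1$, with probability at least $0.95$,

$$|\Lambda_1|\le1500n,\qquad\Delta(\Lambda_1)\ge1500\varepsilon n,\qquad\text{and the sample has at least }n\text{ observations}.\tag{9}$$

Indeed, the first condition fails with probability at most $0.02$ by Markov's inequality. Each of the others fails with probability at most $0.01$.

On (9), the normalized intensity has $\Delta\ge\varepsilon$. The rejection probability under $\mathbb P_1$ is thus at least $0.95\cdot3/4>2/3$. Cauchy-Schwarz gives $4/9\le\delta e^D$. Since $L\ge\log4$, we get $D\ge L-\log(9/4)\ge L/4$. Proposition 1 completes the proof. $\square$

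**Verification of (2).** Let $\ell_1=\ell_2=2$. If $k\le L$, every term of (1) is $\lesssim N_5$. If $k>L$, then $N_2\lesssim N_1$. Writing $N_1',N_1''$ for the two branches of $N_1$, we also have

$$N_3\lesssim(N_1')^{2/3}N_4^{1/3},\qquad N_3\lesssim(N_1'')^{7/9}N_4^{2/9}.$$

Hence $N_3\lesssim N_1+N_4$. $\square$

**Proof of Theorem 2.** Part (a) follows from Theorem 1(a) and a union bound. No assumption on the dependence between combinations is needed.

For part (b), first set all features but one identically equal to $1$. Theorem 1(b) then gives $n\gtrsim N(k,\varepsilon,\log(1/\alpha))$. This suffices if $p<256$. Because $N(k,\varepsilon,2L)\le2N(k,\varepsilon,L)$, it remains to prove $n\gtrsim N(k,\varepsilon,r\log p)$ for $p\ge256$.

*Case $k\ge r$.* Form $r$ disjoint groups, each with $k'=\lfloor k/r\rfloor$ strata and $q=\lfloor p/r\rfloor$ features. Unused strata have mass zero, and unused features are constant. Every feature in a group equals $1$ outside the strata of that group.

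Take any binary $(10n/r,k',300\varepsilon)$-instance, of cost $D$, and use an independent copy in each group.

- Under the null, the $q$ features of a group draw their laws independently from the instance's prior for $Z$. Given $C$, they are independent of each other and of $Y$.
- Under the alternative, one uniformly chosen feature in each group instead plays the role of $Z$ in $\Lambda_1$.

Within each group, the product of the $r$ chosen features equals the feature chosen for that group. Its unnormalized association is therefore the sum of the $r$ values $\Delta(\Lambda_1)$. By Markov's inequality, with probability at least $0.98$, at least half of these values are at least $3000\varepsilon n/r$. Thus (9) holds for this combination with probability at least $0.95$.

Apply the procedure to the first $n$ observations as before. Its output is nonempty with probability at least $2/3$ under the alternative and at most $1/4$ under the null. By Cauchy-Schwarz, the second moment of the full likelihood ratio is at least $16/9$.

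In one group the likelihood ratio is $q^{-1}\sum_{i=1}^qR_i$, where $R_i$ is the instance's likelihood ratio evaluated on feature $i$. The $(Y,C)$ data have the same law under both hypotheses. Under the null, given those data, the $R_i$ are therefore independent with mean one. The second moment for the group is at most $1+e^D/q$.

The groups are independent, so $\exp(re^D/q)\ge16/9$. This gives

$$e^D\ge\frac q{2r}\ge\frac p{4r^2}\ge\frac{\sqrt p}4\ge p^{1/4}.\tag{10}$$

Proposition 1 yields $n/r\gtrsim N(k',\varepsilon,\log p)$. Every term of (1) is homogeneous of degree one in $(k,L)$, and $rk'\ge k/2$. Hence $n\gtrsim N(k,\varepsilon,r\log p)$.

*Case $k<r$.* Use the same construction with $r$ groups of one stratum each, taking the two-point instance in every group. Merge these strata into one before passing the data to the procedure.

Under the null, $Y$ is uniform and independent of the features and the group, so the null survives merging. Under the alternative, the chosen product and $Y$ have the same joint law in every group, so the association survives as well.

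Thus (10) holds with $D=4(10n/r)(300\varepsilon)^2$, and $n\gtrsim r\log p/\varepsilon^2$. Since $k\le r\log p$, this is $\gtrsim N(k,\varepsilon,r\log p)$. $\square$
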